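# Barrier Boosting by Monotone Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-Boost algorithm of Rätsch et al. fits an ℓ₁-constrained regression ensemble while lowering a barrier parameter. We prove its convergence from one decreasing sequence and Taylor's formula, using no convergence theorem from optimization. A two-point example shows that the published theorem is false as stated, because the test for lowering the parameter ignores the constraint. Our proof covers the original test whenever the constraint is inactive, and all parameter values once one term is added to that test.

## 1 Introduction

Rätsch, Warmuth, Mika, Onoda, Lemm and Müller [13] connected Boosting with barrier optimization and derived the regression algorithm ε-Boost (see [11, 12] for later developments). Their main result [13, Theorem 4] says that it converges to a minimizer of the ε-insensitive risk over an ℓ₁-ball. The proof imports two theorems: the convergence of the Gauss-Southwell method [8] and that of inexact exponential penalty methods [3].

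This note has two aims. (a) We give a short direct proof that needs neither theorem. It controls the whole sequence of outputs, whereas the original argument controls only the rounds in which the barrier parameter drops. (b) We correct the statement, which cannot be proved as printed (Section 4.1). The original argument assumes that the gradient tends to zero, and this fails when the ℓ₁-constraint is active. We prove the theorem for the original test under the tacit assumption that the constraint is inactive, and for a corrected test with no added assumption.

The closest work concerns the Frank-Wolfe method [5, 6], from which we take the duality gap and the descent estimate. Steps of this kind are familiar in Boosting (e.g. [9, 14, 15, 10]) and have been combined with smoothing in [7, 1, 16]. In [4] a barrier parameter is changed when the gap becomes small, as in our corrected test. These analyses treat other update rules, and they obtain rates by solving a recursion or by counting the iterations of each stage. Convergence alone needs neither device. What we add is the identity (7), which handles all phases of the ε-Boost update at once, and its use in a single descent argument across all values of the barrier parameter.

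## 2 Regression with an Exponential Barrier

In this section we fix the notation and state the algorithm.

### 2.1 Problem definition

We are given examples $(x_n,y_n)\in\mathcal X\times\mathbb R$, $n=1,\dots,N$, a finite class $\mathcal H$ of real-valued hypotheses, a tube size $\varepsilon\ge0$ and a constant $C>0$ (called $C'$ in [13]). A function is represented by the vector of its $N$ values on the sample. The problem [13, Eq. (36)] is, up to the factor $1/N$,

$$\min_{\|\alpha\|_1\le C}E_0(f_\alpha),\qquad f_\alpha=\sum_{h\in\mathcal H}\alpha_hh,\qquad E_0(f)=\sum_{n=1}^N\max(0,|y_n-f(x_n)|-\varepsilon).\tag{1}$$

Let $\mathcal F=\{f_\alpha:\|\alpha\|_1\le C\}$. Its elements have Euclidean norm at most $B=C\max_h\|h\|_2$.

### 2.2 The Barrier Function

For $\beta>0$ and residuals $\delta_n=y_n-f(x_n)$ put

$$E_\beta(f)=\sum_{n=1}^N\big[\xi_\beta(\delta_n-\varepsilon)+\xi_\beta(-\delta_n-\varepsilon)\big],\qquad \xi_\beta(z)=\beta\log(1+e^{z/\beta}).$$

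We need two facts. First, $\xi_\beta(z)=\max(0,z)+\beta\log(1+e^{-|z|/\beta})$, so

$$E_\beta(f)\text{ is continuous and non-decreasing in }\beta\in[0,\infty).\tag{2}$$

Second, $0\le\xi_\beta''\le1/(4\beta)$. With $w=-\nabla E_\beta(f)$, Taylor's formula therefore gives

$$0\le E_\beta(f+v)-E_\beta(f)+v^\top w\le\frac{\|v\|_2^2}{4\beta}\qquad(v\in\mathbb R^N).\tag{3}$$

### 2.3 The Algorithm

Round $t$ appends a hypothesis $h_t$ with a coefficient $\gamma_t$, and the ensemble is rescaled into the ball if necessary [13, Eq. (43)]. Choosing $\gamma_t=s$ produces

$$f_t[s]=\frac{C}{D_t(s)}\Big(\sum_{q<t}\gamma_qh_q+sh_t\Big),\qquad D_t(s)=\max\Big(C,\ \sum_{q<t}|\gamma_q|+|s|\Big).\tag{4}$$

> **Algorithm 1** (ε-Boost). Fix $\beta_1\in(0,1)$ and $p>1$, and set $f_1=0$. For $t=1,2,\dots$:
>
> 1. Set $w_t=-\nabla E_{\beta_t}(f_t)$ and choose $h_t\in\operatorname{argmax}_{h\in\mathcal H}|h^\top w_t|$.
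> 2. Choose $\gamma_t$ by minimizing $E_{\beta_t}(f_t[s])$ over $s\in\mathbb R$, and set $f_{t+1}=f_t[\gamma_t]$.
> 3. If the test succeeds, set $\beta_{t+1}=\beta_t^{\,p}$. Otherwise set $\beta_{t+1}=\beta_t$.

The minimum in step 2 need not be attained, so we admit any $\gamma_t$ that achieves at least half the supremum of the possible decreases. This includes all exact minimizers.

Define the *edge* and the *gap* by

$$g_t=|h_t^\top w_t|,\qquad \Delta_t=g_t-f_t^\top w_t/C.\tag{5}$$

The *edge test* of [13] is $g_t<\beta_t$. The corrected *gap test* is $\Delta_t<\beta_t$. In both cases $\beta_\infty=\lim_t\beta_t$ is zero exactly when the test succeeds infinitely often.

We call the constraint *inactive* if $\min_{\mathcal F}E_\beta=\inf_{\operatorname{lin}(\mathcal H)}E_\beta$ for each $\beta=\beta_1,\beta_1^p,\beta_1^{p^2},\dots$. The proof in [13] presupposes this in its first step, where the gradient at fixed $\beta$ tends to zero along feasible iterates. The condition holds for all large $C$. Indeed, $E_\beta(u)\le E_\beta(0)$ implies $E_0(u)\le E_1(0)$, and the $u\in\operatorname{lin}(\mathcal H)$ with the latter property form a bounded set, which lies in $\mathcal F$ for large $C$.

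Note that the pseudocode in [13] has three slips, which we have resolved as its derivation and proof require.

- Its line search has "argmax" for "argmin", and lists a bias that does not occur in the objective.
- Its slack cost is $\frac1N\|\xi-\xi^*\|_1$, but its slack formulas [13, Eqs. (41), (42)] are the minimizers for the cost $\sum_n(\xi_n+\xi_n^*)$. With this cost its barrier objective equals $E_\beta+2N\beta$, and its weights equal $-\nabla E_\beta$.
- It initializes $w$ differently and refreshes it before the test. Its proof needs the base learner and the test to see the same current gradient, as they do above.

## 3 Convergence

As in [13, Proposition 2], convergence to a global solution means that every limit point of the coefficient vectors solves (1). If the solution is unique, this is ordinary convergence. Otherwise a single limit need not exist (Section 4.2).

**Theorem 1.** *Let $\mathcal H$ be finite, $C>0$ and $\varepsilon\ge0$, and run Algorithm 1.*

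*(i) With either test, $E_{\beta_\infty}(f_t)\to\min_{\mathcal F}E_{\beta_\infty}$.*

*(ii) With the gap test, $\beta_\infty=0$.*

*(iii) With the edge test, $\beta_\infty=0$ if the constraint is inactive.*

*Hence in cases (ii) and (iii), and on any other run with $\beta_t\to0$, the output converges to a global solution of (1).*

*Proof.* Let $e_t=E_{\beta_t}(f_t)\ge0$. Neither the line search nor, by (2), the lowering of $\beta$ increases this value. Thus $e_t$ converges and $e_t-e_{t+1}\to0$.

The choice of $h_t$ gives $|u^\top w_t|\le Cg_t$ for all $u\in\mathcal F$, including $u=f_t$. Together with the left inequality in (3), this yields

$$0\le\Delta_t\le2g_t\qquad\text{and}\qquad e_t\le E_{\beta_t}(u)+C\Delta_t\quad(u\in\mathcal F).\tag{6}$$

Since $s$ may have either sign, we can assume $h_t^\top w_t=g_t$. For $s>0$ we have $D_t(s)=D_t(0)+\theta s$ with some $\theta\in[0,1]$. By (4), $D_t(s)f_t[s]=D_t(0)f_t+sCh_t$, that is,

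$$f_t[s]-f_t=\lambda\,(Ch_t-\theta f_t),\qquad\lambda=s/D_t(s).\tag{7}$$

As $s$ runs through $(0,\infty)$, $\lambda$ takes every value in $(0,1)$. The vector $Ch_t-\theta f_t$ has norm at most $2B$, and its inner product with $w_t$ is $C[(1-\theta)g_t+\theta\Delta_t]\ge C\Delta_t/2$. So the line search, (2) and the right inequality in (3) give

$$2(e_t-e_{t+1})\ \ge\ \lambda C\Delta_t/2-\lambda^2B^2/\beta_t\qquad\text{for all }\lambda\in(0,1).\tag{8}$$

If $\beta_\infty>0$, divide (8) by $\lambda$, let $t\to\infty$ and then let $\lambda\to0$. We obtain $\Delta_t\to0$. The gap test would then succeed infinitely often, which proves (ii).

If $\beta_\infty=0$, the test in use succeeds infinitely often, and in those rounds $\Delta_t<2\beta_t$. So in all cases $\liminf_t\Delta_t=0$. By (2) and (6), for every $u\in\mathcal F$,

$$\limsup_t E_{\beta_\infty}(f_t)\ \le\ \lim_te_t\ \le\ E_{\beta_\infty}(u).$$

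Since $f_t\in\mathcal F$, this proves (i).

For (iii), suppose that $\beta_t=\beta>0$ for all large $t$. By (i) and inactivity, $e_t$ tends to $m=\inf_{\operatorname{lin}(\mathcal H)}E_\beta$. Applying (3) to $v=sCh_t$ gives $m\le e_t-sCg_t+s^2B^2/(4\beta)$ for all $s>0$. As with (8), it follows that $g_t\to0$. The edge test then succeeds infinitely often, a contradiction.

The last assertion follows from (i) and the continuity of $E_0$. □

## 4 Two Toy Examples

We now show that the correction of the test and the use of limit points are both necessary.

### 4.1 The Edge Test with an Active Constraint

**Proposition 2.** *For every $\beta_1\in(0,1)$ and $p>1$ there is an instance with two examples and two hypotheses on which, with the edge test, no limit point of the output solves (1). This holds however the $\gamma_t$ are chosen.*

*Proof.* Write $\beta=\beta_1$. Take $\varepsilon=0$, $C=1$, $y=(4,\beta)$ and $\mathcal H=\{a,b\}$ with $a=(2,0)$ and $b=(0,3)$. For $\varepsilon=0$ the $n$-th weight is $\tanh(\delta_n/(2\beta))$. At any ensemble $ca$ with $|c|\le1$ we have $\delta_1\ge2$ and $\delta_2=\beta$, so

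$$a^\top w\ \ge\ 2\tanh1\ >\ \tfrac32\ >\ 3\tanh\tfrac12\ =\ b^\top w\ >\ 0.$$

By induction, the base learner always returns $a$ and the test always fails. Hence $E_0(f_t)\ge2+\beta$ for all $t$. But the feasible ensemble $(1-\beta/3)a+(\beta/3)b$ has $E_0=2+2\beta/3$. □

The example does not depend on how the slips in Section 2.3 are resolved. The line search plays no role, and the displayed inequality holds both before and after it. The printed initial weights $-2\sinh(y_n/\beta)$ also select $a$.

The error is nevertheless limited. Since $E_0\le E_\beta\le E_0+2N\beta\log2$, Theorem 1(i) shows that the edge test always reaches the optimal risk $\min_{\mathcal F} E_0/N$ to within $2\beta_\infty\log2$.

### 4.2 Several Solutions

Take $N=1$, $y_1=2$, $\varepsilon=0$, $C=1$ and two hypotheses that both equal $1$ at $x_1$. With either test the base learner may alternate between them, and $\gamma_t=2^t$ is an exact minimizer in every round. The coefficient vectors then have the two limit points $(\frac23,\frac13)$ and $(\frac13,\frac23)$, both optimal. For examples with the Frank-Wolfe method that do not rely on tie-breaking, see [2].

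## 5 Conclusion

Both operations of ε-Boost, adding a hypothesis and lowering $\beta$, decrease the same non-negative quantity. This forces the gap to be small infinitely often, and monotonicity extends the resulting bound to all later rounds. The argument also explains the defect in the original test: under an ℓ₁-constraint the gap must vanish at the optimum, but the edge need not.

## A Extension to Approximate Base Learners

In [13, Corollary 5] the base learner only has to find the best edge up to a constant factor. With an active constraint no test can make this sufficient. For $N=1$, $y_1=3$, $\varepsilon=0$, $C=1$ and hypotheses with values $1$ and $2$, the learner may always return the first. Then $E_0(f_t)\ge2$, while the optimum is $1$. Our proof gives the following form of the statement.

**Corollary 3.** *Suppose $Kg_t\ge\max_h|h^\top w_t|$ for all $t$ and some $K\ge1$. Use the gap test, or use the edge test and assume that the constraint $\|\alpha\|_1\le C/K$ is inactive. Then $\limsup_tE_0(f_t)\le\min_{\mathcal F/K}E_0$. In particular, if (1) has a solution of norm at most $C/K$, the output converges to a global solution.*

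*Proof.* Replace $\Delta_t$ by $\max(0,\Delta_t)$, which changes neither test. The first part of (6) becomes $0\le\Delta_t\le(1+K)g_t$, and the second holds for $u\in\mathcal F/K$. Inequality (8) holds with $\Delta_t/(1+K)$ in place of $\Delta_t/2$, trivially so if $\Delta_t=0$. As before, $\liminf_t\Delta_t=0$, and therefore $\lim_te_t\le\min_{\mathcal F/K}E_{\beta_\infty}$. The arguments for (ii) and (iii) now give $\beta_\infty=0$. □
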